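\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rmq}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\Diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\eqdef}{\triangleq}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\LOT}{\mathrm{LOT}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}

\title{From Entropy to Rank: A Square-Root Law\\ for Optimal Transport with Low-Rank Costs}
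\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport (OT) can be regularized by an entropic penalty or by a bound $r$ on the nonnegative rank of the coupling. \citet{scetbon2021} presented these as two parallel paths from the independent coupling to the optimal one, and compared them numerically. We ask how much rank is needed to keep up with the entropic path when the cost matrix has rank $d$. For arbitrary discrete marginals, we prove that a Sinkhorn coupling with mutual information $I$ has an exact nonnegative factorization whose latent variable carries at most $\sqrt{3dIL/2}$ nats. Here $L=\log(eJ/I)$, and $J$ is the transport cost saved over the independent coupling, divided by the regularization $\eps$. It follows that $\log r=\mathcal{O}(1+\sqrt{dIL})$ suffices to approximate the coupling to any fixed $\ell_1$ accuracy, whereas earlier general constructions have an exponent linear in $d$. We prove a companion bound for the low-rank OT cost at high accuracy, with a quantile of the log-density in place of $I$. The order $\sqrt{dIL}$ is optimal in the worst case for all $d\geq 64$ and $40\leq L\leq I\leq dL$, even for the squared Euclidean cost. These are existence results, and we make no claim on running time.
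\end{abstract}

\section{Introduction}

Most uses of optimal transport (OT) in machine learning replace the exact optimal coupling by a more regular one. Two ways of doing so are now standard. The first adds an entropic penalty of strength $\eps$ and leads to the Sinkhorn algorithm \citep{cuturi2013}. The second sends all the mass through $r$ latent points, which amounts to bounding the nonnegative rank of the coupling \citep{forrow2019,scetbon2021}.

\textbf{Two regularization paths.} As $\eps$ decreases, or as $r$ increases, both methods move from the product of the marginals to an optimal coupling. \citet{scetbon2021} drew this parallel, and plotted the $\ell_1$ distance and the difference in cost between the two paths. They also showed that their iterations run in linear time when the cost matrix has a small rank $d$. Their setting thus involves three quantities: the entropy of a coupling, its nonnegative rank, and the rank of the cost. One relation between them is classical: a coupling of nonnegative rank $r$ has mutual information at most $\log r$. To know whether rank can replace entropy, one needs the converse. If the Sinkhorn coupling reaches some accuracy with $I$ nats of mutual information, which rank reaches it too?

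\textbf{Low-Rank Kernels.} One way to answer is to approximate the kernel $e^{-C/\eps}$, either with the Nystr\"om method \citep{altschuler2019} or with positive random features \citep{scetbon2020}. For the squared Euclidean cost on a ball of $\R^d$, the resulting ranks are exponential in $d$. The Nystr\"om bound improves when the data lie on a low-dimensional manifold. Neither bound involves the mutual information of the coupling.

\textbf{Low-Rank Couplings.} \citet{scetbon2022} bound the error of low-rank OT by covering the supports with small balls. For Lipschitz costs on a bounded subset of $\R^d$, accuracy $\delta$ is reached with $\log r=\mathcal{O}(d\log(1/\delta))$. \citet{schmidt2026} give constant-factor approximation algorithms for the rank-$r$ problem with metric and kernel costs. Their benchmark is the best coupling of the same rank, so they do not address how large that rank must be.

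\textbf{Our Contributions.} Let the cost have rank $d$, up to row and column offsets, and let the marginals be arbitrary histograms. We show that in the worst case the logarithm of the required rank is the \emph{geometric mean} of the information $I$ and of a covering exponent $dL$, where $L$ is a logarithmic accuracy parameter. More precisely:
\begin{itemize}
\item The Wyner common information of a Sinkhorn coupling is at most $\sqrt{3dIL/2}$, where $L=\log(eJ/I)$ and $\eps J$ is the cost saved over the independent coupling (Theorem~\ref{thm-main}). Hence the coupling is within $\delta$ in $\ell_1$ of a coupling with $\log r=\mathcal{O}((1+\sqrt{dIL})/\delta)$ (Corollary~\ref{coro-l1}).
\item For costs in $[0,1]$, take any coupling whose log-density is at most $I_0\geq\log(1/\delta)$ outside a set of mass $\delta$. Low-rank OT matches its suboptimality, up to a factor $2$ and an additive $\mathcal{O}(\delta)$, with $\log r=\mathcal{O}(\sqrt{dI_0\log(1/\delta)})$ (Theorem~\ref{thm-cost}).
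\item For $d\geq64$, $L\geq 40$ and every information level between $L$ and $dL$, these orders are attained (Theorem~\ref{thm-lower}). For the $\ell_1$ bound this holds at fixed $\delta<1$. For the cost bound it holds when $L=\log(1/\delta)\geq2\log d$.
\end{itemize}
When $I$ is of order $L$, for instance, the rank needed is $e^{\Theta(\sqrt d\,L)}$ rather than $e^{\Theta(dL)}$.

\textbf{Differences with previous work.} Our main tool is the decomposition of a measure through noisy linear observations, known as stochastic localization \citep{eldan2020,alaoui2022}. Its use to shrink a quadratic interaction appears in \citet{ekz2022}. For an interaction of rank $d$, the rank bound of \citet{eldan2020} is of order $d$ times a logarithm. The new step here is to observe one pair of canonical variates at a time, and to follow the mutual information and its symmetrized version together. The product of their rates of decrease can be bounded from below, and this yields the square root.

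A square root of the rank is familiar from work on the log-rank conjecture \citep{lovett2016,sudakov2024,hunter2024}, which suggested the form of our result. Those works find one large constant submatrix in a matrix with Boolean, integer or separated entries. We decompose an entire Gibbs distribution, with real costs and prescribed marginals. Common information is due to \citet{wyner1975}, and was used by \citet{braun2013} to bound nonnegative ranks from below. \citet{li2017} bound it from above in terms of the mutual information for log-concave densities. We assume nothing about the shape of the marginals.

\section{Two Regularizations of Discrete Optimal Transport}

\textbf{Couplings and information.} Let $a\in\Delta_n$ and $b\in\Delta_m$ be positive histograms, and let $\Pi_{a,b}$ be the set of nonnegative matrices with row sums $a$ and column sums $b$. For a cost $C\in\R^{n\times m}$ we write $\OT\eqdef\min_{P\in\Pi_{a,b}}\langle C,P\rangle$. A \emph{probability matrix} is a nonnegative matrix whose entries sum to one. Logarithms are natural, $H(P)\eqdef-\sum P_{ij}\log P_{ij}$, and $\KL(P,P')\eqdef\sum P_{ij}\log(P_{ij}/P'_{ij})$. Inequalities between vectors or matrices are entrywise, as is the norm $\|\cdot\|_1$. The notations $\mathcal{O}$ and $\Theta$ hide universal constants only. For a probability matrix $P$ with marginals $p$ and $q$, define
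\[
I(P)\eqdef\KL(P,pq^T),\qquad J(P)\eqdef\KL(P,pq^T)+\KL(pq^T,P).
\]
Then $0\leq I(P)\leq J(P)$, and both inequalities are strict unless $P=pq^T$.

\textbf{Entropic regularization.} For $\eps>0$, the Sinkhorn coupling is
\begin{equation}\label{eq-sink}
P_\eps\eqdef\argmin_{P\in\Pi_{a,b}}\ \langle C,P\rangle+\eps I(P).
\end{equation}
It is the only matrix in $\Pi_{a,b}$ of the form $\Diag(u)e^{-C/\eps}\Diag(v)$ with $u,v>0$. From this form one gets
\[
J(P_\eps)=\frac{\langle C,ab^T-P_\eps\rangle}{\eps}\leq\frac{\max C-\min C}{\eps}.
\]

\textbf{Low-rank regularization.} A \emph{factorization} of a probability matrix $P$ with $r$ components is an identity
\begin{equation}\label{eq-fact}
P=Q\Diag(1/g)R^T=\sum_{k=1}^r g_k\,p_kq_k^T,
\end{equation}
where $g\in\Delta_r$ is positive, $p_k\in\Delta_n$, $q_k\in\Delta_m$, and the columns of $Q$ and $R$ are $g_kp_k$ and $g_kq_k$. The least possible $r$ is the nonnegative rank $\rk_+(P)$. As in \citet{scetbon2021}, let $\Pi_{a,b}(r)\eqdef\{P\in\Pi_{a,b}:\rk_+(P)\leq r\}$ and $\LOT_r\eqdef\min_{P\in\Pi_{a,b}(r)}\langle C,P\rangle$.

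\begin{defn}[\citealp{wyner1975}]
The common information of a probability matrix $P$ is
\[
W(P)\eqdef\min\sum_k g_k\KL(p_kq_k^T,P)=H(P)-\max\sum_k g_kH(p_kq_k^T),
\]
where the extrema are over all factorizations \eqref{eq-fact}, with any number of components.
\end{defn}

The extrema are attained, by Carath\'eodory's theorem. The quantity minimized is the mutual information between the latent index $k$ and the pair $(i,j)$. This gives the classical inequalities
\begin{equation}\label{eq-easy}
I(P)\leq W(P)\leq\log\rk_+(P).
\end{equation}
By \eqref{eq-sink} and \eqref{eq-easy}, $\LOT_r\geq\langle C,P_\eps\rangle$ whenever $\log r\leq I(P_\eps)$. At equal information, the low-rank path is therefore never ahead of the entropic one. We now bound how far behind it can be.

\section{Nonnegative Factorization of the Sinkhorn Coupling}

We work under the low-rank assumption of \citet{scetbon2021}, with offsets allowed.

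\begin{assumption}\label{assump}
For some $d\geq1$, there exist $A\in\R^{n\times d}$, $B\in\R^{m\times d}$, $f\in\R^n$ and $f'\in\R^m$ such that $C=AB^T+f\one_m^T+\one_nf'^T$.
\end{assumption}

The squared Euclidean distance between points of $\R^d$ satisfies this assumption.

\subsection{An Exact Factorization with Little Information}

Our main result holds for the following class, which contains $P_\eps$ under Assumption~\ref{assump}.

\begin{defn}
A probability matrix $P$ is a Gibbs matrix of order $d$, written $P\in\G_d$, if its support is a rectangle $S\times T$ on which $\log P_{ij}=\alpha_i+\beta_j+\langle x_i,y_j\rangle$ for some $\alpha_i,\beta_j\in\R$ and $x_i,y_j\in\R^d$.
\end{defn}

For $0\leq I\leq J$, set
\[
F_d(I,J)\eqdef\sqrt{\tfrac32\,d\,I\,\log(eJ/I)},\qquad F_d(0,J)\eqdef0.
\]
On this domain, $I\log(eJ/I)$ is continuous, jointly concave and nondecreasing in each variable. Hence so is $F_d$.

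\begin{thm}\label{thm-main}
Every $P\in\G_d$ satisfies $W(P)\leq F_d(I(P),J(P))$. In particular, under Assumption~\ref{assump}, for all $a$, $b$ and $\eps>0$,
\[
I(P_\eps)\ \leq\ W(P_\eps)\ \leq\ \sqrt{\frac32\,d\,I(P_\eps)\,\log\frac{eJ(P_\eps)}{I(P_\eps)}}\,.
\]
\end{thm}

The bound involves neither $n$ and $m$ nor the norms of the factors $A$ and $B$. With $L=\log(eJ/I)$, the two inequalities imply $I\leq3dL/2$. The upper bound is thus always at most $3dL/2$, and it is much smaller when $I\ll dL$.

\paragraph{Idea of the proof.} Draw $(i,j)$ from $P$, and reveal a very noisy observation of the sum of two canonical variates of $(x_i,y_j)$, with correlation $\rho$. The posterior is again in $\G_d$. For each nat revealed, $I$ decreases by at least $\rho$. There are at most $d$ canonical pairs, and for one of them $J$ also decreases by at least $J/(d\rho)$. Informally,
\[
(\text{information revealed})^2\leq d\cdot(\text{decrease of }I)\cdot(\text{decrease of }\log J).
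\]
Appendix~\ref{sec-local} makes this step precise. A maximum principle in Appendix~\ref{sec-proof-main} turns it into a factorization.

\begin{rmq}
The constant is nearly optimal. Let $P\in\G_1$ be the law of two uniform signs with correlation $\rho\to0$. Then $I\sim\rho^2/2$, $J\sim\rho^2$, and $W\sim\rho$ by the formula of \citet{wyner1975} for this source. The ratio $F_1(I,J)/W$ tends to $\sqrt{3(1+\log2)/4}<1.13$.
\end{rmq}

\subsection{Low-Rank Approximation of the Coupling}

The factorization in Theorem~\ref{thm-main} may have many components, but it can be subsampled. The next proposition combines the standard soft-covering argument \citep{wyner1975,cuff2013} with the rounding step of \citet{altschuler2017}.

\begin{prop}\label{prop-sample}
For every $P\in\Pi_{a,b}$ and $\delta\in(0,1]$, there exist an integer $r$ with $\log r\leq16(1+W(P))/\delta$ and $P'\in\Pi_{a,b}(r)$ with $\|P'-P\|_1\leq\delta$.
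\end{prop}

\begin{coro}\label{coro-l1}
Under Assumption~\ref{assump}, for all $\eps>0$ and $\delta\in(0,1]$, there exists $P\in\Pi_{a,b}$ with
\[
\|P-P_\eps\|_1\leq\delta\qquad\text{and}\qquad\log\rk_+(P)\leq\frac{16}{\delta}\Big(1+F_d\big(I(P_\eps),J(P_\eps)\big)\Big).
\]
\end{coro}

\subsection{Low-Rank Approximation of the Transport Cost}

Because of the factor $1/\delta$, Corollary~\ref{coro-l1} is meant for moderate accuracy. For the transport cost, the dependence on $\delta$ can be made logarithmic if information is measured by a quantile of the log-density rather than by its mean. The reference coupling can then be arbitrary.

\begin{thm}\label{thm-cost}
There is a universal constant $c_1$ such that the following holds. Let $C\in[0,1]^{n\times m}$ satisfy Assumption~\ref{assump}, and let $\delta\in(0,1/20]$, $\gamma\in(0,1]$ and $I_0\geq\log(1/\delta)$. Suppose that $\pi\in\Pi_{a,b}$ gives mass at most $\delta$ to $\{(i,j):\pi_{ij}>e^{I_0}a_ib_j\}$. Then
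\[
\LOT_r-\OT\leq(1+\gamma)\big(\langle C,\pi\rangle-\OT\big)+100\,\delta
\qquad\text{whenever}\qquad
\log r\geq\frac{c_1}{\gamma}\sqrt{d\,I_0\log(1/\delta)}.
\]
\end{thm}

For example, suppose that some coupling with density at most $\delta^{-k}$ relative to $ab^T$, where $k\geq1$, has cost within $\delta$ of $\OT$. Then rank $\delta^{-\mathcal{O}(\sqrt{dk})}$ achieves error $\mathcal{O}(\delta)$. The covering argument gives $\delta^{-\mathcal{O}(d)}$.

\section{Matching Lower Bounds}

A single family of examples shows that the square root cannot be improved. Each point is a tuple of unit vectors, and the cost is small when corresponding vectors are nearly orthogonal. Orthogonality is a known source of hard instances in communication complexity \citep{sherstov2012}, and a related matrix appears in \citet[Construction~3]{hunter2024}. Varying the number of vectors in a tuple lets us reach all information levels between $L$ and $dL$.

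\begin{thm}\label{thm-lower}
Let $d\geq64$ be an integer and let $40\leq L\leq I_0\leq dL$. There exist positive histograms $a,b$, a cost $C$ of rank at most $d$ with entries in $[0,1]$, and $\eps>0$, such that
\[
P_\eps\leq e^{I_0}ab^T,\qquad J(P_\eps)\leq e^LI_0,\qquad\langle C,P_\eps\rangle\leq e^{-L},
\]
and such that every $P\in\Pi_{a,b}(r)$ with $\log r\leq\sqrt{dI_0L}/4000$ satisfies
\[
\|P-P_\eps\|_1\geq1\qquad\text{and}\qquad\langle C,P\rangle\geq\frac{e^{-L/4}}{2\sqrt d}.
\]
Up to an additive constant, $C$ is a matrix of squared Euclidean distances in $\R^d$.
\end{thm}

\begin{coro}\label{coro-sharp}
Let $d\geq64$ and $40\leq L\leq I_0\leq dL$. Consider all instances that satisfy Assumption~\ref{assump}, $I(P_\eps)\leq I_0$ and $J(P_\eps)\leq e^LI_0$. The suprema over these instances of
\[
W(P_\eps)\qquad\text{and of}\qquad\min\big\{\log\rk_+(P):P\in\Pi_{a,b},\ \|P-P_\eps\|_1\leq\tfrac12\big\}
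\]
are both $\Theta(\sqrt{dI_0L})$.
\end{coro}

\begin{rmq}
The exponent in Theorem~\ref{thm-cost} is also optimal in this range, for fixed $\gamma$, provided that $L\geq2\log d$. Take $\delta=e^{-L}$ and $\pi=P_\eps$ in the instance of Theorem~\ref{thm-lower}. The error allowed by Theorem~\ref{thm-cost} is then at most $102\,\delta$. For $\log r\leq\sqrt{dI_0L}/4000$, however, $\LOT_r-\OT\geq\sqrt\delta/2-\delta>102\,\delta$.
\end{rmq}

\paragraph{Conclusion} For costs of rank $d$, a Sinkhorn coupling with mutual information $I$ can be reproduced to fixed accuracy with nonnegative rank $\exp(\mathcal{O}(1+\sqrt{dIL}))$. In the range of Theorem~\ref{thm-lower}, that rank is needed in the worst case. Three questions are not settled here: the optimal order when $I$ is much smaller than a large $L$, the optimal dependence on $\delta$ in Corollary~\ref{coro-l1}, and the time needed to compute such factorizations.

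\clearpage
\appendix
\section*{Supplementary material}

Sec.~\ref{sec-local} studies the effect of one Gaussian observation on a Gibbs matrix. Sec.~\ref{sec-tools} records two standard tools. Sec.~\ref{sec-sphere} proves the inequality on spheres used for the lower bound. The statements of the main text are proved in Sec.~\ref{sec-proofs}.

\section{Gaussian Observations of a Gibbs Matrix}\label{sec-local}

Let $P$ be a probability matrix with rectangular support, on which
\begin{equation}\label{eq-form}
\log P_{ij}=\alpha_i+\beta_j+\sum_{l,l'}M_{ll'}\,\varphi_l(i)\,\psi_{l'}(j).
\end{equation}
Let $(X,Y)$ be a pair of indices with law $P$, and let $p,q$ be the marginals. We write $\varphi_l$ for $\varphi_l(X)$ and $\psi_l$ for $\psi_l(Y)$. On the support, $J(P)=\langle P-pq^T,\log(P/pq^T)\rangle$, and $P-pq^T$ has zero row and column sums. Therefore
\begin{equation}\label{eq-J}
J(P)=\sum_{l,l'}M_{ll'}\Cov_P(\varphi_l,\psi_{l'}).
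\end{equation}

\begin{lemma}\label{lem-local}
Let $P\in\G_d$ with $J(P)>0$. There exist $z>0$ and random matrices $P^{(t)}\in\G_d$, for $t>0$, such that $\E P^{(t)}=P$ and, as $t\to0$,
\begin{align}
\E H(P^{(t)})&=H(P)-t+o(t),\label{eq-dH}\\
\E I(P^{(t)})&\leq I(P)-z\,t+o(t),\label{eq-dI}\\
\E J(P^{(t)})&\leq J(P)-\Big(z+\frac{J(P)}{d\,z}\Big)t+o(t).\label{eq-dJ}
\end{align}
\end{lemma}

\begin{proof}
\emph{Choice of a direction.} By changing $\alpha$ and $\beta$, we may assume that the random vectors $x_X$ and $y_Y$ are centered. Their coordinates span subspaces of $L^2(p)$ and $L^2(q)$ of dimension at most $d$. Take a singular value decomposition of the bilinear form $(\varphi,\psi)\mapsto\E[\varphi\psi]$ on these subspaces. It gives orthonormal bases $(\varphi_l)$ and $(\psi_{l'})$ of centered functions such that
\[
\E[\varphi_l\psi_{l'}]=\rho_l\,\one_{l=l'},\qquad\rho_l\geq0.
\]
In these bases $P$ has the form \eqref{eq-form}, where $M$ has at most $d$ rows and $d$ columns. By \eqref{eq-J}, $J(P)=\sum_l\rho_lM_{ll}$. After relabeling, we may thus assume that
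\begin{equation}\label{eq-choice}
\rho M_{11}\geq J(P)/d,\qquad\text{where }\rho\eqdef\rho_1.
\end{equation}
In particular $\rho>0$. Put $s_{ij}\eqdef\varphi_1(i)+\psi_1(j)$ and $s\eqdef s_{XY}$. Then
\begin{equation}\label{eq-cov}
\E s=0,\qquad\Var(s)=2(1+\rho),\qquad\Cov(\varphi_l,s)=\Cov(\psi_l,s)=(1+\rho)\one_{l=1}.
\end{equation}

\emph{The observation.} Let $\tau\eqdef t/(1+\rho)$ and $w\eqdef\sqrt\tau\,s+\xi$, where $\xi$ is an independent standard Gaussian. Let $P^{(t)}$ be the conditional law of $(X,Y)$ given $w$:
\[
P^{(t)}_{ij}\ \propto\ P_{ij}\exp\big(\sqrt\tau\,w\,s_{ij}-\tau s_{ij}^2/2\big).
\]
Then $\E P^{(t)}=P$. The only term of the exponent that depends on both $i$ and $j$ is $-\tau\varphi_1(i)\psi_1(j)$. So $P^{(t)}$ has the form \eqref{eq-form} with $M_{11}$ replaced by $M_{11}-\tau$, and $P^{(t)}\in\G_d$.

Since $s$ is bounded and centered, there is a constant $c$, depending on $P$, such that for $\tau\leq1$ and on the support of $P$,
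\[
\Big|\frac{P^{(t)}_{ij}}{P_{ij}}-1-\sqrt\tau\,w\,s_{ij}\Big|\leq\tau e^{c(1+|w|)},\qquad
\Big|\log\frac{P^{(t)}_{ij}}{P_{ij}}\Big|\leq c(1+|w|).
\]
Each exponential moment of $|w|$ is bounded uniformly in $\tau\leq1$, and $\E w^2\to1$. Consequently, for real functions $U,V$ of $(X,Y)$,
\begin{align}
\Cov\big(\E[U|w],\E[V|w]\big)&=\tau\Cov(U,s)\Cov(V,s)+o(\tau).\label{eq-exp1}
\end{align}
Let $\mathcal{I}(\cdot\,;\cdot)$ denote the mutual information of two random variables. Expanding $x\log x-x+1$ to second order at $1$ gives in the same way, for any function $U$ of $(X,Y)$,
\begin{align}
\mathcal{I}(U;w)&=\frac\tau2\Var\big(\E[s|U]\big)+o(\tau).\label{eq-exp2}
\end{align}

\emph{The three rates.} Set $z\eqdef\rho/(1+\rho)$. By \eqref{eq-cov} and \eqref{eq-exp2},
\[
H(P)-\E H(P^{(t)})=\mathcal{I}((X,Y);w)=(1+\rho)\tau+o(\tau),
\]
which is \eqref{eq-dH}. By Cauchy--Schwarz, $\Var(\E[s|X])\geq\Cov(\varphi_1,s)^2=(1+\rho)^2$, and the same holds for $Y$. Hence
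\begin{align*}
I(P)-\E I(P^{(t)})&=\mathcal{I}(X;w)+\mathcal{I}(Y;w)-\mathcal{I}((X,Y);w)\\
&\geq\big((1+\rho)^2-(1+\rho)\big)\tau+o(\tau)=\rho\,t+o(t).
\end{align*}
This gives \eqref{eq-dI}, because $\rho\geq z$. Finally, the law of total covariance, \eqref{eq-cov} and \eqref{eq-exp1} give
\[
\E\Cov_{P^{(t)}}(\varphi_l,\psi_{l'})=\rho_l\one_{l=l'}-\tau(1+\rho)^2\one_{l=l'=1}+o(\tau).
\]
Applying \eqref{eq-J} to $P^{(t)}$, we obtain
\[
\E J(P^{(t)})=J(P)-\tau\rho-\tau(1+\rho)^2M_{11}+o(\tau)=J(P)-\big(z+(1+\rho)M_{11}\big)t+o(t).
\]
By \eqref{eq-choice}, $(1+\rho)M_{11}\geq J(P)/(dz)$, and \eqref{eq-dJ} follows.
\end{proof}

\section{Truncation and Rounding}\label{sec-tools}

Let $\sigma,\omega$ be probability vectors or matrices. Since $x\log x\geq-1/e$, the negative terms of $\KL(\sigma,\omega)$ sum to at least $-1/e$. By Markov's inequality, for every $h>0$,
\begin{equation}\label{eq-tail}
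\sum_{i:\ \sigma_i>e^h\omega_i}\sigma_i\leq\frac{\KL(\sigma,\omega)+1/e}{h}.
\end{equation}
For a probability matrix $P$, put $\err(P)\eqdef\|P\one-a\|_1+\|P^T\one-b\|_1$. The following procedure is that of \citet{altschuler2017}. We keep track of the rank.

\begin{lemma}\label{lem-round}
If $P$ is a probability matrix with $\rk_+(P)\leq r-1$, there exists $P'\in\Pi_{a,b}(r)$ with $\|P'-P\|_1\leq\err(P)$.
\end{lemma}

\begin{proof}
Scale down each row whose sum exceeds $a_i$ so that its sum is $a_i$. Then do the same for the columns and $b$. This does not increase the nonnegative rank, and it removes a mass $\eta\leq\err(P)/2$. The remaining row and column deficits $a',b'$ are nonnegative and both have mass $\eta$. If $\eta>0$, add $a'b'^T/\eta$.
\end{proof}

\section{An Inequality on Products of Spheres}\label{sec-sphere}

Let $N\geq1$, let $s\geq2$ be an even integer, and put $\kappa\eqdef4s$. Let $\omega$ be the uniform probability measure on $\Omega\eqdef(\mathbb{S}^{\kappa-1})^N$. For $x,y\in\Omega$ and $t>0$, define
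\begin{equation}\label{eq-c}
c(x,y)\eqdef\frac\kappa N\sum_{l=1}^N\langle x^l,y^l\rangle^2,\qquad K_t(x,y)\eqdef e^{-tNc(x,y)/2}.
\end{equation}

\begin{lemma}\label{lem-sphere}
For all bounded probability densities $\varphi,\psi$ with respect to $\omega$,
\[
E\eqdef\iint\varphi(x)\psi(y)K_t(x,y)\,d\omega(x)\,d\omega(y)\leq\big(\|\varphi\|_\infty\|\psi\|_\infty\big)^{1/s}\,(2/t)^{N/2}.
\]
\end{lemma}

\begin{proof}
The first step is the usual reduction to counting complete bipartite graphs. Let $G(x_1,\dots,x_s)\eqdef\int\prod_{i=1}^sK_t(x_i,y)\,d\omega(y)$. Jensen's inequality for the measure $\psi\,d\omega$ gives
\[
E^s\leq\|\psi\|_\infty\int G\,\prod_{i=1}^s\varphi(x_i)\,d\omega^{\otimes s}.
\]
A second application, for the measure $(\varphi\,d\omega)^{\otimes s}$, gives
\[
E^{s^2}\leq\|\psi\|_\infty^s\|\varphi\|_\infty^s\int G^s\,d\omega^{\otimes s}.
\]
The last integral factorizes over the $N$ spheres. It is thus enough to bound it by $(2/t)^{s^2/2}$ when $N=1$.

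Let $\Gamma$ be the Gram matrix of $x_1,\dots,x_s$, which is almost surely invertible. The projection $\zeta$ of $\sqrt\kappa\,y$ on the span of these vectors has density
\[
\frac{\prod_{j=1}^{s/2}(\kappa/2-j)}{(\pi\kappa)^{s/2}}\Big(1-\frac{|\zeta|^2}{\kappa}\Big)_+^{(\kappa-s-2)/2}\leq(2\pi)^{-s/2}.
\]
On this span, the quadratic form $\sum_i\langle x_i,\zeta\rangle^2$ has determinant $\det\Gamma$. A Gaussian integral therefore gives $G\leq t^{-s/2}(\det\Gamma)^{-1/2}$.

Now $\det\Gamma=\prod_{i=1}^sB_i$, where $B_i$ is the squared distance from $x_i$ to the span of $x_1,\dots,x_{i-1}$. By rotation invariance the $B_i$ are independent, $B_1=1$, and for $i\geq2$ the variable $B_i$ has the Beta law with parameters $(\kappa-i+1)/2$ and $(i-1)/2$. Thus
\[
\E B_i^{-s/2}=\prod_{j=1}^{s/2}\frac{\kappa/2-j}{(\kappa-i+1)/2-j}\leq2^{s/2},
\]
because each denominator is at least $\kappa/2-s=\kappa/4$. We conclude that $\int G^s\,d\omega^{\otimes s}\leq t^{-s^2/2}\,2^{s^2/2}$.
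\end{proof}

\section{Proofs}\label{sec-proofs}

\subsection{Proof of Theorem~\ref{thm-main}}\label{sec-proof-main}

Write $F(P)\eqdef F_d(I(P),J(P))$.

\paragraph{Step 1: $F$ decreases faster than the entropy.} Let $P\in\G_d$ with $J(P)>0$, and abbreviate $I=I(P)$, $J=J(P)$ and $u\eqdef\log(J/I)>0$. The partial derivatives of $F_d$ at $(I,J)$ are
\[
F_I=\frac{3d\,u}{4F(P)}>0,\qquad F_J=\frac{3d\,e^{-u}}{4F(P)}>0.
\]
Since $F(P)^2=\frac32dI(1+u)$ and $Je^{-u}=I$, we have
\[
\theta^2\eqdef\frac{4J}{d}\,F_J\,(F_I+F_J)=\frac32\cdot\frac{u+e^{-u}}{1+u}>1.
\]
The last inequality is equivalent to $u+3e^{-u}>2$, which holds because the minimum of the left side is $1+\log3$. Take $P^{(t)}$ and $z$ from Lemma~\ref{lem-local}. The concave function $F_d$ lies below its tangent plane at $(I,J)$. By \eqref{eq-dI}, \eqref{eq-dJ} and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq-dF}
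\E F(P^{(t)})\leq F(P)-\Big((F_I+F_J)\,z+\frac{F_J\,J}{d\,z}\Big)t+o(t)\leq F(P)-\theta t+o(t),\qquad\theta>1.
\end{equation}

\paragraph{Step 2: a maximum principle.} Fix $\Phi\in\R^{n\times m}$ and $\eta>0$, and define on $\G_d$
\[
\Psi(P)\eqdef\langle\Phi,P\rangle+H(P)-F(P)-\eta J(P).
\]
We first check that $\Psi$ attains its supremum. Along a maximizing sequence $(P_k)$, the values $J(P_k)$ are bounded. After extraction, $P_k\to P^*$ and $J(P_k)\to J^*$. Since $\KL$ is lower semicontinuous, $J(P^*)\leq J^*<\infty$. So the support of $P^*$ is the product $S\times T$ of the supports of its marginals. Fix $(i_0,j_0)\in S\times T$. The matrix
\[
\Big(\log\frac{P^*_{ij}P^*_{i_0j_0}}{P^*_{ij_0}P^*_{i_0j}}\Big)_{i\in S,\,j\in T}
\]
is the limit of the corresponding matrices for $P_k$. These have entries $\langle x_i-x_{i_0},y_j-y_{j_0}\rangle$, hence rank at most $d$. The limit also has rank at most $d$, so $P^*\in\G_d$. As $H$ and $I$ are continuous, and $F_d$ is continuous and nondecreasing in $J$, we get $\Psi(P^*)\geq\lim\Psi(P_k)$.

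Suppose that $J(P^*)>0$, and apply Lemma~\ref{lem-local} to $P^*$. By \eqref{eq-dH}, \eqref{eq-dJ} and \eqref{eq-dF},
\[
\E\Psi(P^{(t)})\geq\Psi(P^*)+(\theta-1)t+o(t).
\]
For small $t$ this contradicts maximality. Hence $J(P^*)=0$, which means that $P^*$ is the product of its marginals. Letting $\eta\to0$, we obtain for every $P\in\G_d$ and every $\Phi$,
\begin{equation}\label{eq-dual}
\langle\Phi,P\rangle+H(P)-F(P)\leq\max_{p\in\Delta_n,\,q\in\Delta_m}\ \langle\Phi,pq^T\rangle+H(pq^T).
\end{equation}

\paragraph{Step 3: duality.} Let $\mathcal{K}$ be the convex hull of $\{(pq^T,H(pq^T)):p\in\Delta_n,\ q\in\Delta_m\}$, which is compact. By the definition of $W$, the minimax theorem and \eqref{eq-dual},
\begin{align*}
H(P)-W(P)&=\max_{(P',y)\in\mathcal{K}}\ \inf_\Phi\ \big[y+\langle\Phi,P'-P\rangle\big]\\
&=\inf_\Phi\ \max_{(P',y)\in\mathcal{K}}\ \big[y+\langle\Phi,P'-P\rangle\big]\ \geq\ H(P)-F(P).
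\end{align*}
Thus $W(P)\leq F(P)$. The lower bound in the theorem is \eqref{eq-easy}. \qed

\subsection{Proof of Proposition~\ref{prop-sample} and Corollary~\ref{coro-l1}}

Take a factorization $P=\sum_kg_kT_k$, with $T_k=p_kq_k^T$, that attains $W(P)$. Put $h\eqdef12(1+W(P))/\delta$. Split $T_k=T_k'+T_k''$, where $T_k'$ keeps the entries at which $T_k\leq e^hP$. By \eqref{eq-tail}, $\sum_kg_k\|T_k''\|_1\leq\delta/12$. For each entry we also have $\sum_kg_k(T_k')_{ij}^2\leq e^hP_{ij}^2$.

Let $\widehat P$ be the average of $r-1\eqdef\lceil36e^h/\delta^2\rceil$ matrices $T_k$, whose indices are drawn independently from $g$. We bound the fluctuation of the $T_k'$ entrywise by its standard deviation, and that of the $T_k''$ by twice their mean mass. This gives
\[
\E\|\widehat P-P\|_1\leq\sqrt{\frac{e^h}{r-1}}+\frac\delta6\leq\frac\delta3.
\]
Fix an outcome with $\|\widehat P-P\|_1\leq\delta/3$. Then $\err(\widehat P)\leq2\delta/3$, and Lemma~\ref{lem-round} gives $P'\in\Pi_{a,b}(r)$ with $\|P'-P\|_1\leq\delta$. Finally,
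\[
\log r\leq h+\log(38/\delta^2)\leq h+4/\delta\leq16(1+W(P))/\delta.
\]
Corollary~\ref{coro-l1} follows by Theorem~\ref{thm-main}. \qed

\subsection{Proof of Theorem~\ref{thm-cost}}

We first use Theorem~\ref{thm-main} to find one product of low cost and bounded density inside a given rectangle.

\begin{lemma}\label{lem-block}
Let $D\in[0,2]^{n\times m}$ satisfy Assumption~\ref{assump}, let $\delta,\gamma\in(0,1]$ and let $\Lambda>0$. Let $\sigma$ be a probability matrix supported in $S\times T$ with $\KL(\sigma,ab^T)\leq\Lambda$. Put
\[
h\eqdef\frac4\gamma\Big(1+\Lambda+\sqrt{\tfrac32\,d\,\Lambda\log(2e/\delta)}\Big).
\]
Then there exist $p\in\Delta_n$ and $q\in\Delta_m$, supported in $S$ and $T$, such that $p\leq2e^ha$, $q\leq2e^hb$ and $p^TDq\leq(1+\gamma)(\langle D,\sigma\rangle+\delta)$.
\end{lemma}

\begin{proof}
For $\lambda\geq0$, let $\sigma_\lambda\in\G_d$ be proportional to $a_ib_je^{-\lambda D_{ij}}$ on $S\times T$ and zero elsewhere. By the Gibbs variational principle,
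\begin{equation}\label{eq-gibbs}
\lambda\langle D,\sigma_\lambda\rangle+\KL(\sigma_\lambda,ab^T)\leq\lambda\langle D,\sigma\rangle+\Lambda.
\end{equation}
So the inequality $\langle D,\sigma_\lambda\rangle\leq\langle D,\sigma\rangle+\delta$ holds at $\lambda=\Lambda/\delta$. Take the smallest $\lambda\geq0$ for which it holds. Either $\lambda=0$ or it is an equality, and in both cases \eqref{eq-gibbs} gives $\KL(\sigma_\lambda,ab^T)\leq\Lambda$. Hence $I(\sigma_\lambda)\leq\Lambda$. Moreover, $J(\sigma_\lambda)$ equals $\lambda$ times a difference of two averages of $D$, so $J(\sigma_\lambda)\leq2\Lambda/\delta$.

By Theorem~\ref{thm-main} and the monotonicity of $F_d$, we have $W(\sigma_\lambda)\leq F_d(\Lambda,2\Lambda/\delta)$. An optimal factorization $\sigma_\lambda=\sum_kg_kp_kq_k^T$ therefore satisfies
\[
\sum_kg_k\big(\KL(p_k,a)+\KL(q_k,b)\big)=W(\sigma_\lambda)+\KL(\sigma_\lambda,ab^T)\leq\frac{\gamma h}{4}-1.
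\]
Let $p_k'$ be $p_k$ with the entries at which $p_k>e^ha$ set to zero. Define $q_k'$ in the same way, and put $\mu_k\eqdef\|p_k'\|_1\|q_k'\|_1$. By \eqref{eq-tail}, $\sum_kg_k(1-\mu_k)\leq\gamma/4$. Since $\mu_k\leq1-\mu_k$ when $\mu_k<1/2$,
\[
\sum_{k:\ \mu_k\geq1/2}g_k\mu_k\geq1-\frac\gamma2\geq\frac1{1+\gamma}.
\]
As $D\geq0$, we also have $\sum_kg_k\,p_k'^TDq_k'\leq\langle D,\sigma_\lambda\rangle$. So some $k$ with $\mu_k\geq1/2$ satisfies $p_k'^TDq_k'\leq(1+\gamma)\mu_k\langle D,\sigma_\lambda\rangle$. Normalizing $p_k'$ and $q_k'$ gives $p$ and $q$.
\end{proof}

We now prove the theorem. Put $L\eqdef\log(1/\delta)$.

\paragraph{The case $I_0\geq dL$.} Here a covering argument, as in \citet{scetbon2022}, is enough. The rows of $C$ lie in the unit $\ell_\infty$ ball of a subspace of dimension at most $d+2$. They can thus be split into at most $(1+4/\delta)^{d+2}$ groups of $\ell_\infty$ diameter at most $\delta$. In an optimal coupling, replace the block of rows of each group by the rank-one matrix with the same row and column sums. The cost increases by at most $\delta$, and the resulting rank has logarithm $\mathcal{O}(dL)=\mathcal{O}(\sqrt{dI_0L})$.

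\paragraph{The case $I_0<dL$.} Let $D$ be obtained by subtracting optimal Kantorovich potentials from $C$. Then $D\geq0$ satisfies Assumption~\ref{assump}, and $\langle D,P\rangle=\langle C,P\rangle-\OT$ for $P\in\Pi_{a,b}$. Each row and each column of $D$ contains a zero, because $a,b>0$. Given $(i,j)$, choose $i',j'$ with $D_{ij'}=D_{i'j}=0$. Then
\[
D_{ij}\leq D_{ij}+D_{i'j'}-D_{ij'}-D_{i'j}=C_{ij}+C_{i'j'}-C_{ij'}-C_{i'j}\leq2.
\]
Let $h$ be as in Lemma~\ref{lem-block} with $\Lambda=4I_0$. Since $1\leq L\leq I_0<dL$, we have $h=\mathcal{O}(\sqrt{dI_0L}/\gamma)$. Let $\mathcal{P}$ be the convex hull of the matrices $pq^T$ with $p\in\Delta_n$, $q\in\Delta_m$, $p\leq2e^ha$ and $q\leq2e^hb$. We claim that
\begin{equation}\label{eq-claim}
\min_{P\in\mathcal{P}}\ \langle D,P\rangle+\err(P)\leq(1+\gamma)\langle D,\pi\rangle+84\,\delta.
\end{equation}
By the minimax theorem, it suffices to find, for all $u\in[-1,1]^n$ and $v\in[-1,1]^m$, one such product with
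\begin{equation}\label{eq-claim2}
p^TDq+\langle u,p\rangle+\langle v,q\rangle\leq\langle G,\pi\rangle+84\,\delta,\qquad G_{ij}\eqdef(1+\gamma)D_{ij}+u_i+v_j.
\end{equation}

Split the rows into at most $3/\delta$ groups on each of which $u$ varies by at most $\delta$. Do the same for the columns and $v$. This gives at most $9/\delta^2$ rectangles. Delete from $\pi$ the entries with $\pi_{ij}>e^{I_0}a_ib_j$, and then the rectangles whose remaining mass is below $\delta^3$. The total mass deleted is at most $10\delta<1$. The entries of $G$ lie in $[-2,6]$, so the average of $G$ over what remains is at most $\langle G,\pi\rangle+80\delta$. Hence, on one of the remaining rectangles, the normalized remaining mass $\sigma$ satisfies
\[
\langle G,\sigma\rangle\leq\langle G,\pi\rangle+80\,\delta,\qquad\KL(\sigma,ab^T)\leq I_0+3L\leq\Lambda.
\]
Apply Lemma~\ref{lem-block} on this rectangle. Since $u$ and $v$ each vary by at most $\delta$ there, the left side of \eqref{eq-claim2} is at most $\langle G,\sigma\rangle+4\delta$. This proves \eqref{eq-claim2}, and hence \eqref{eq-claim}.

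Let $P$ attain the minimum in \eqref{eq-claim}, and write it as a mixture of admissible products. Let $\widehat P$ be the average of $r-1\eqdef\lceil4e^{2h}/\delta^2\rceil$ products drawn independently from this mixture. The $i$-th row sum of $\widehat P$ has standard deviation at most $2e^ha_i/\sqrt{r-1}\leq\delta a_i$, and likewise for the columns. Therefore
\[
\E\big[\langle D,\widehat P\rangle+\err(\widehat P)\big]\leq(1+\gamma)\langle D,\pi\rangle+86\,\delta.
\]
Fix an outcome that satisfies this bound, and round it to $P'\in\Pi_{a,b}(r)$ with Lemma~\ref{lem-round}. The matrices $P'$ and $\widehat P$ have the same mass and $|D_{ij}-1|\leq1$, so $\langle D,P'\rangle\leq\langle D,\widehat P\rangle+\err(\widehat P)$. Finally, $\log r\leq2h+2L+\log6=\mathcal{O}(\sqrt{dI_0L}/\gamma)$, and $\LOT_r$ is nonincreasing in $r$. \qed

\subsection{Proof of Theorem~\ref{thm-lower}}

\paragraph{Parameters.} We use the notation of Sec.~\ref{sec-sphere}, with
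\[
N\eqdef\max\Big(1,\Big\lfloor\frac{I_0}{64L}\Big\rfloor\Big),\qquad s\eqdef2\Big\lfloor\frac{\sqrt{d/N}}{8}\Big\rfloor,\qquad\lambda\eqdef e^L,\qquad t\eqdef e^{L/4}.
\]
The assumptions give $I_0/(128L)\leq N\leq\min(I_0/L,\,d/64)$. It follows that $s\geq2$, that $N\kappa^2\leq d$, and that
\begin{equation}\label{eq-Ns}
Ns\geq\frac{\sqrt{dN}}8\geq\frac{\sqrt{dI_0/L}}{91}.
\end{equation}

\paragraph{A continuous example.} Let $\pi$ be the probability measure on $\Omega\times\Omega$ proportional to $K_\lambda\,\omega\otimes\omega$. By rotation invariance, both of its marginals equal $\omega$. Under $\omega\otimes\omega$, the variables $\zeta_l\eqdef\sqrt\kappa\langle x^l,y^l\rangle$ are independent and satisfy $\E\zeta_l^2=1$. Their common density $\chi(\zeta)\propto(1-\zeta^2/\kappa)_+^{(\kappa-3)/2}$ is nonincreasing in $|\zeta|$. By a change of variables and Jensen's inequality,
\[
\E e^{-\lambda\zeta_l^2/2}=\lambda^{-1/2}\int\chi(\zeta/\sqrt\lambda)\,e^{-\zeta^2/2}\,d\zeta\geq\lambda^{-1/2}\,\E e^{-\zeta_l^2/2}\geq(e\lambda)^{-1/2}.
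\]
So the density of $\pi$ relative to $\omega\otimes\omega$ is at most $e^{N(L+1)/2}<e^{I_0}$. Under $\pi$, the law of $\zeta_l$ is the centered Gaussian of variance $1/\lambda$, reweighted by $\chi$. Reweighting by a nonincreasing function of $|\zeta|$ cannot increase the second moment. Hence $\int c\,d\pi\leq1/\lambda$, while $\int c\,d(\omega\otimes\omega)=1$.

\paragraph{Discretization.} Partition $\Omega$ into finitely many cells of masses $\omega_i>0$, and choose a point $x_i$ in each cell. Put
\[
c_{ij}\eqdef c(x_i,x_j),\qquad C_{ij}\eqdef c_{ij}/\kappa\in[0,1],\qquad\eps\eqdef\frac{2}{\lambda N\kappa}.
\]
Let $X_i\in\R^{N\kappa^2}$ list the entries of the matrices $x_i^l(x_i^l)^T/\sqrt{2N}$, for $l=1,\dots,N$. Then $C_{ij}=2\langle X_i,X_j\rangle=|X_i+X_j|^2-1$. So $C$ has rank at most $d$, and $C_{ij}+1$ is the squared distance between $X_i$ and $-X_j$.

Consider the probability matrix proportional to $\omega_i\omega_jK_\lambda(x_i,x_j)=\omega_i\omega_je^{-C_{ij}/\eps}$, and let $a=b$ be its marginals. This matrix is the Sinkhorn coupling $P_\eps$ of $(a,b,C)$. As the diameters of the cells tend to zero, $\max_i|a_i/\omega_i-1|\to0$ by uniform continuity. For a fine enough partition we therefore have
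\[
a_i\leq2\omega_i,\qquad P_\eps\leq e^{I_0}ab^T,\qquad\langle c,P_\eps\rangle\leq2/\lambda,\qquad\langle c,ab^T\rangle\leq2,
\]
and $K_t(x_i,x_j)\leq\frac54K_t(x,y)$ for all $x$ in cell $i$ and $y$ in cell $j$. In particular,
\[
J(P_\eps)=\frac{\lambda N}{2}\langle c,ab^T-P_\eps\rangle\leq\lambda N\leq e^LI_0,\qquad\langle C,P_\eps\rangle\leq\frac{2}{\lambda\kappa}\leq e^{-L}.
\]

\paragraph{Low-rank couplings miss the pairs of small cost.} Let $\mathcal{A}\eqdef\{(i,j):c_{ij}\leq1/t\}$. By Markov's inequality, $P_\eps(\mathcal{A})\geq1-2t/\lambda\geq0.9$.

Now let $P=\sum_kg_kp_kq_k^T\in\Pi_{a,b}(r)$. The marginal constraints give $p_k\leq a/g_k$ and $q_k\leq b/g_k$. Spreading $p_k$ and $q_k$ uniformly over the cells yields densities bounded by $2/g_k$. By Lemma~\ref{lem-sphere},
\[
\sum_{i,j}P_{ij}K_t(x_i,x_j)\leq\frac54\sum_kg_k\Big(\frac{4}{g_k^2}\Big)^{1/s}\Big(\frac2t\Big)^{N/2}\leq\frac52\,r^{2/s}\Big(\frac2t\Big)^{N/2}.
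\]
Here we used $s\geq2$ and $\sum_kg_k^{1-2/s}\leq r^{2/s}$. Since $K_t\geq e^{-N/2}$ on $\mathcal{A}$, it follows that
\[
P(\mathcal{A})\leq\frac52\,r^{2/s}\,(2e/t)^{N/2}.
\]
As $L\geq40$, we have $2e/t\leq e^{-L/5}$. If $\log r\leq\sqrt{dI_0L}/4000$, then $\log r\leq NsL/40$ by \eqref{eq-Ns}, so
\[
P(\mathcal{A})\leq\frac52\,e^{NL/20-NL/10}\leq\frac52\,e^{-2}<0.4.
\]
Therefore $\|P-P_\eps\|_1\geq2(0.9-0.4)=1$ and $\langle C,P\rangle\geq0.6/(t\kappa)\geq e^{-L/4}/(2\sqrt d)$. \qed

\subsection{Proof of Corollary~\ref{coro-sharp}}

For the instances considered, $F_d(I(P_\eps),J(P_\eps))\leq F_d(I_0,e^LI_0)=\sqrt{\frac32dI_0(1+L)}$. Both upper bounds then follow from Theorem~\ref{thm-main} and Corollary~\ref{coro-l1}.

The instance of Theorem~\ref{thm-lower} is among those considered, since $P_\eps\leq e^{I_0}ab^T$ implies $I(P_\eps)\leq I_0$. It gives the lower bound on the rank. For this instance, Proposition~\ref{prop-sample} with $\delta=1/2$ forces $32(1+W(P_\eps))>\sqrt{dI_0L}/4000$. The case $r=1$ of Theorem~\ref{thm-lower} and Pinsker's inequality give $W(P_\eps)\geq I(P_\eps)\geq1/2$. Hence $1+W(P_\eps)\leq3W(P_\eps)$, and the lower bound on $W(P_\eps)$ follows. \qed

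\end{document}
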